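# The Cost of Learning Small Looping Suffix Trees: Tight Bounds and Cryptographic Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

Holmes and Isbell showed that every finite deterministic POMDP is perfectly predicted by a looping prediction suffix tree (PST), and gave an algorithm, LLT, that finds one. We ask how efficient such an algorithm can be when the action and observation sets are fixed and a perfect tree with *m* nodes exists. We show that the worst-case size of LLT's output is doubly exponential in *m*. One exponential can be removed: given *m* and an oracle for transition sets, a smallest tree can be found in time $2^{O(m\log m)}$, and this is optimal. Our main result concerns approximate prediction, and assumes pseudorandom functions with polynomial-size branching programs. There are environments with perfect *m*-node trees in which every polynomial-time learner, tested under random actions, errs with probability at least $1/2-O(1/\log m)$, essentially the error of a constant guess. This holds even if the learner explores freely during training and is told the exact probability of any history it names.

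## 1. Introduction

A learner in a partially observable environment must recover hidden state from its own history. Looping PSTs (Holmes & Isbell, 2006) do this by reading the history backward and looping over the parts that do not matter. They have since been used for partial models and for reinforcement learning (Talvitie & Singh, 2011; Daswani et al., 2013). Holmes and Isbell prove that LLT finds a perfect tree from a sufficient history, but do not bound its cost. They suggest better exploration and a more permissive looping rule as ways to make it practical.

In this work we ask whether any such improvement can give a learner that is fast whenever a small tree exists. There are grounds for hope. A looping PST is a finite automaton of restricted shape, and finite automata can be learned efficiently from experiments and counterexamples. We prove three results, for fixed action and observation sets and environments that have a perfect tree with $m$ nodes.

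1. LLT's tree has size $2^{2^{\Theta(m)}}$ in the worst case. The lower bound uses two actions and two observations (Theorem 1).
2. Given $m$ and a transition oracle, finding a perfect tree takes time $2^{\Theta(m\log m)}$. The lower bound is unconditional and uses two actions and five observations (Theorem 2).
3. Under a standard cryptographic assumption, a polynomial-time learner cannot in general do appreciably better than a constant guess, whatever the form of its model and however it explores in training. This uses two actions and six observations (Theorem 3).

We first describe the hidden state that a small tree can represent and use it to analyze LLT. We then turn to arbitrary learners, and finally compare our results with earlier work.

## 2. Problem Setup

### 2.1. Definition

An environment is a tuple $E=(S,A,O,\delta,\gamma)$ with finitely many, strongly connected states. Action $a$ in state $s$ shows observation $\gamma(s,a)$ and leads to state $\delta(s,a)$. Two states are *equivalent* if they show the same observations under every action sequence. Like Holmes and Isbell, we take environments to be minimized, so equivalent states in our constructions are understood to be merged. Constants in asymptotic notation may depend on $A$ and $O$.

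We use the following notation:

- A *step* is an element of $\Sigma=A\times O$, and a *history* is a finite sequence of steps.
- $D(h)$ is the set of states from which history $h$ is possible. For $s\in D(h)$, the state reached is $h(s)$.
- $trans(h)=\{\sigma\in\Sigma : D(h\sigma)\neq\emptyset\}$.
- A history $h$ *resolves* to $s$ if $D(h)\ne\emptyset$ and $h$ maps all of $D(h)$ to $s$.

Any two states are distinguished by fewer than $|S|$ actions (Moore, 1956). If a history has two possible end states, appending such actions with the observations of one of them reduces the number of end states. Thus any possible history can be extended to a resolving one in polynomial time. By strong connectivity, every state has a history that resolves to it.

### 2.2. Looping Prediction Suffix Trees

A looping PST is a finite rooted tree with edges labeled by steps, together with extra labeled edges called *loops*. Each non-root node is entered by exactly one edge from its parent. A loop leads from a node to itself or to an ancestor. An internal node has at most one outgoing edge per step, and a leaf carries a prediction $A\to O$. A history is *sorted* by following its steps from the root, most recent first, until a leaf is reached.

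The size of a tree is its number of nodes. Drawing each loop as a separate node, as Holmes and Isbell do, changes this by a constant factor.

**Definition.** A looping PST is *perfect* for $E$ if every history that resolves to a state $s$ is sorted to a leaf predicting $\gamma(s,\cdot)$. We write $m(E)$ for the size of a smallest perfect tree.

This is the guarantee in both theorems of Holmes and Isbell. Their algorithm uses the following criterion.

**Definition.** The sequence $e$ is *excisable* from $eq$ if $trans(peq)=trans(pq)$ for every history $p$.

Starting from the empty history, LLT makes a node $h$ a leaf if $trans(h)$ has one observation per action. Otherwise it loops to $q$ if $h=eq$ with $e$ nonempty and excisable. Failing that, it creates a child for each possible history $\sigma h$. By LLT we mean this procedure with all tests answered correctly.

Holmes and Isbell equate a fully representative history with an oracle that returns $trans(h)$ when given $h$. We call it the *transition oracle*.

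## 3. The Hidden State Behind a Small Tree

We begin by restating excisability in terms of start states.

**Lemma 1.** *The sequence $e$ is excisable from $eq$ iff $D(eq\sigma)=D(q\sigma)$ for every step $\sigma$. In that case $D(eq)=D(q)$.*

*Proof.* We have $\sigma\in trans(ph)$ iff some end state of $p$ lies in $D(h\sigma)$. This gives sufficiency. For necessity, let $p$ resolve to each state in turn. Finally, $D(h)$ is the union of the sets $D(h\sigma)$. □

A tree can be run forward by keeping one prediction at each node. This is the standard reversal construction for automata, much like the update graph of Rivest and Schapire (1994). It may produce exponentially many states, but each observation tests only one entry of the state.

**Lemma 2.** *Suppose $m(E)\le m$. Then:*

*(a) $E$ has $2^{O(m)}$ states, and there are $2^{O(m)}$ distinct sets $D(h)$;*

*(b) there are $2^{O(m\log m)}$ distinct partial maps $h(\cdot)$;*

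*(c) up to isomorphism, $E$ belongs to a list of environments with $2^{O(m)}$ states each, computable from $m$ in time $2^{O(m\log m)}$.*

*Proof.* Let $T$ be a perfect tree with root $\rho$ and at most $m$ nodes. Send its missing edges to a new sink, and make the sink and the leaves absorbing. Give the non-leaves arbitrary predictions, so that every node $v$ has a prediction $\ell(v)$. Write $v\cdot h$ for the node reached by reading $h$ backward from $v$.

A *table* $f$ assigns a prediction to each node. Let $M_T$ be the machine whose states are all tables. On action $a$ it shows $o=f(\rho)(a)$ and moves to the table $v\mapsto f(v\cdot ao)$. After a history $h$ starting from $f$, its table is therefore $v\mapsto f(v\cdot h)$.

For a history $p$, put $f_p(v)=\ell(v\cdot p)$. If $p$ resolves to $s$, then $f_p(\rho)=\gamma(s,\cdot)$. Action $a$ takes $f_p$ to $f_{pao}$ with $o=\gamma(s,a)$, and $pao$ resolves to $\delta(s,a)$. By induction, $f_p$ is equivalent to $s$. Fix one such table $f_s$ for each state. These tables are distinct, so $|S|=2^{O(m)}$.

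A history $h=a_1o_1\ldots a_to_t$ is possible from $s$ iff

$$f_s(\rho\cdot a_1o_1\ldots a_{i-1}o_{i-1})(a_i)=o_i\qquad(1\le i\le t).$$

Each condition restricts one entry of $f_s$. Hence $D(h)=\{s: f_s(v)\in C_v\text{ for all }v\}$ for some sets $C_v\subseteq O^A$. There are $2^{O(m)}$ choices of these sets, which proves (a).

The end state $h(s)$ is the unique state equivalent to $v\mapsto f_s(v\cdot h)$. So $h(\cdot)$ is determined by $D(h)$ and the map $v\mapsto v\cdot h$, which proves (b).

Finally, $E$ is the minimization of the part of $M_T$ reachable from $f_s$. For (c), carry out this minimization for all $2^{O(m\log m)}$ pairs $(T,f)$ and keep the strongly connected results. □

**Theorem 1.** *If $m(E)\le m$, LLT returns a tree of size at most $2^{2^{O(m)}}$. For every $b\ge1$, there is an environment with two actions, two observations and $m(E)\le 2b+4$ on which LLT returns at least $2^{2^b-1}$ nodes.*

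*Proof.* By Lemma 1, the expanded nodes on a branch have distinct tuples $(D(h\sigma))_{\sigma\in\Sigma}$. By Lemma 2(a), the depth is $2^{O(m)}$. This gives the upper bound.

For the lower bound we use a variant of the register world of Rivest and Schapire (1994). A head sits on a circular tape of $k=2b+2$ bits, and the state is the tape as seen from the head. The action *move* advances the head one square and shows 0. The action *flip* complements the bit under the head and shows its new value. This environment is minimized and strongly connected.

Take a path $v_0,\ldots,v_{k-1}$ rooted at $v_0$, in which a *move* step leads from $v_i$ to $v_{(i+1)\bmod k}$. The *flip* steps are self-loops, except at $v_0$. There, a flip showing $o$ leads to a leaf predicting $1-o$ for *flip* and 0 for *move*. This tree has $k+2$ nodes and finds the latest flip of the current square. Every resolving history contains such a flip, so the tree is perfect.

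Now number the squares $0,\ldots,k-1$ and start on square 0 of an all-zero tape. Make $2^b-1$ laps, flipping each square at most once per lap and never flipping square 0. Lap $j$ writes $j$ in binary on squares $1,\ldots,b$, writes it again on squares $b+1,\ldots,2b$, and writes a freely chosen bit on the last square. The free bits give $2^{2^b-1}$ distinct histories, each ending on square 0.

In such a run, no pair of head position and tape contents repeats. One copy of the counter is away from the head and, together with the head position, identifies the lap. Within a lap, two moments with the same head position differ by a flip.

Let $g$ be a suffix of one of these histories. The set $D(g)$ is a subcube that fixes exactly the squares flipped in $g$, in coordinates relative to the head at the start of $g$. Square 0 is not among them, so both outcomes of *flip* lie in $trans(g)$ and $g$ is not a leaf. Appending a flip to $g$ fixes exactly one more coordinate, namely that of square 0.

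Suppose $g=eq$ with $e$ nonempty and excisable. By Lemma 1, that extra coordinate is the same for $eq$ and $q$. So the head is on the same square at the start of $e$ and at the start of $q$. The tapes at these two moments must then differ in some square, which $e$ flips. The set $D(eq)$ fixes this square to its earlier value, so the state at the start of $q$ lies in $D(q)$ but not in $D(eq)$. This contradicts Lemma 1.

No suffix is a leaf or loops, so all $2^{2^b-1}$ histories are nodes of LLT's tree. □

The small tree ignores flips of other squares. LLT cannot, because they affect which earlier histories are possible.

## 4. Algorithmic Limits

We now consider arbitrary learners. A looping PST cannot merge two branches on the way down, so it cannot simply count steps while ignoring their content. Our environments therefore supply a clock that a single path can count.

**Definition.** A *scripted environment* has actions $\{0,1\}$ and moves around a cyclic list of positions, called its script. Positions are of two kinds.

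- At a *gate* with symbol $g\notin\{0,1\}$, both actions show $g$. Action 0 advances and action 1 stays. We write these steps as $g^+$ and $g^-$, and call $g^-$ *idle*.
- At a *data position*, both actions advance and show a bit.

Some data positions are *cells*. A cell stores a bit $y$. Action $a$ there replaces $y$ by $y\oplus a\oplus c$ and shows the new value, where the bit $c$ is called the *offset*.

A state consists of a control state, which includes the position, and arbitrary values of the cells. The next control state, the offsets and all observations away from cells depend only on the control state and the action. The action taken at a cell affects neither its offset nor the next control state.

Our gate symbols are the *tick* $\tau$ and the *markers* $\#_1,\#_2,\#_3$.

**Lemma 3.** *If the control states are strongly connected, then so is the scripted environment, and every resolving history contains a step at every cell.*

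*Proof.* To reach a given state, follow a control path to it that passes every cell, and write the desired bits on the way. If a history misses a cell, complementing that cell in the start state leaves the history possible. The two end states differ only in that cell, and are distinguished on the next visit to it. □

### 4.1. Exact Inference

Each loop of a tree can point to any of its ancestors, so an $m$-node tree can hold about $m\log m$ bits. We use them to build a combination lock in the sense of Moore (1956).

For $k\ge2$, take the following script, in which $Y$ is a cell:

$$Y\;(\#_1\,\tau^{2k})^k\;\#_2 .$$

Call each copy of $\#_1\tau^{2k}$ a *block*, and number the blocks $0,\ldots,k-1$ from the right. Let $\pi$ be a permutation of $\{0,\ldots,k-1\}$ with a single cycle. Its *password* $W_\pi$ is the history that passes through all the gates and idles exactly once per block. In block $i$ it idles at the $(k-\pi^i(0))$-th tick from the right. The $(k-1)!$ passwords are distinct and have equal length.

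In $E_\pi$, the offset is 1 iff the history since the last $Y$ step is $W_\pi$. The control state records the position and either the progress through $W_\pi$ or a failure. We keep the control states reachable from the start of a round, and these are strongly connected. In $E_0$ the offset is always 0.

**Lemma 4.** *$m(E_\pi)=O(k)$.*

*Proof.* The root branches on the latest step. After $g^-$ it predicts $g$, after a $Y$ step it predicts $\#_1$, and after $\#_1^+$ it predicts $\tau$.

After $\tau^+$, a path counts $\tau^+$ steps back to $\#_1^+$, with self-loops on idle steps. If the count is below $2k$, it predicts $\tau$. At count $2k$, one further path counts $\#_1^+$ steps back to the $Y$ step, with self-loops on the other gate steps. It predicts $\#_2$ if $k$ blocks are complete, and $\#_1$ otherwise.

After $\#_2^+$, the tree enters the top of a path $c_0,\ldots,c_{3k-1}$ with edges labeled $\tau^+$. This path has the following additional edges:

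- The step $\tau^-$ loops from $c_k$ to $c_0$.
- For $0\le z<k$, the step $\#_1^+$ loops from $c_{k+z}$ to $c_{\pi(z)}$.
- A $Y$ step showing $y$ leads to a leaf predicting $a\mapsto y\oplus a\oplus1$.
- Any other step leads to a new child with self-loops on gate steps. From that child, a $Y$ step showing $y$ leads to a leaf predicting $a\mapsto y\oplus a$.

Suppose a block is read starting at $c_z$, where $z<k$. To stay on the path, every idle tick must be read at $c_k$. If there are $j$ of them, then $\#_1^+$ is read at $c_{z+2k-jk}$, which forces $j=1$. The idle tick is therefore read after exactly $k-z$ advancing ticks, and the next block starts at $c_{\pi(z)}$. An idle marker always leaves the path. By induction, the sort reaches the $Y$ step without leaving the path iff the round was $W_\pi$.

The tree has $O(k)$ nodes and gives the correct prediction by the time it reads the latest $Y$ step. By Lemma 3, it is perfect. □

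Algorithm 1 matches the lower bound that this lock provides.

**Algorithm 1** Finding a smallest looping PST.

```
form the list of environments in Lemma 2(c)
while two candidates remain do
  if they are isomorphic then discard one
  else
    query a history possible in exactly one of them
    discard the one that disagrees with the oracle
  end if
end while
test all trees with at most m nodes against the survivor
return a smallest perfect tree
```

**Theorem 2.** *Given $m\ge m(E)$ and the transition oracle, Algorithm 1 returns a smallest perfect tree in time $2^{O(m\log m)}$. Conversely, for two actions and five observations, any algorithm with these inputs that returns a perfect tree of any size with probability at least $1/2$ needs queries of total length $2^{\Omega(m\log m)}$ in the worst case.*

*Proof.* To compare candidates $E_1$ and $E_2$, take a resolving history of $E_1$. If it is possible in $E_2$, extend it until it resolves there. If it is still possible in $E_1$, it now resolves in both. If its two end states are equivalent, the candidates are isomorphic. Otherwise, append a distinguishing action sequence with the observations of $E_1$.

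In time $2^{O(m)}$ we have thus found an isomorphism or a history $h$ possible in just one candidate. One query settles the comparison, since $h$ is possible iff $trans(h)\ne\emptyset$. A copy of $E$ always survives.

To test a tree with root $\rho$, generate all pairs $(h(\cdot),\rho\cdot h)$ by graph search. The pair for $\sigma h$ is determined by $\sigma$ and the pair for $h$, and by Lemma 2(b) there are $2^{O(m\log m)}$ pairs. The tree is perfect iff, whenever the first component has image $\{s\}$, the second is a leaf predicting $\gamma(s,\cdot)$. This proves the upper bound.

For the lower bound, choose $k=\Theta(m)$ so that every $m(E_\pi)\le m$. A history is possible in $E_\pi$ or $E_0$ iff it follows the script and each $Y$ step after its first has the correct offset. So $trans(h)$ is the same in both unless $h$ contains $W_\pi$ as a contiguous part.

Suppose the queries always have total length at most $t$. Fix the algorithm's random choices and answer according to $E_0$, stopping if this length would be exceeded. The queries contain at most $t$ passwords. For every other $\pi$, the run on $E_\pi$ is identical and returns the same tree.

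That tree is perfect for at most one $E_\pi$. Indeed, a $Y$ step followed by $W_\pi$ resolves in both $E_\pi$ and $E_{\pi'}$, and requires different predictions when $\pi'\ne\pi$. The success probability averaged over $\pi$ is thus at most $(t+1)/(k-1)!$. Hence $t\ge (k-1)!/2-1$. □

### 4.2. Approximate Inference

The lock affects only very rare histories, so a learner could ignore it and still predict well. We now rule out approximate prediction, against a stronger learner.

A *random run* uses uniformly random actions and starts from the stationary distribution of states under those actions. Let $P(h)$ be the probability that a random run begins with $h$.

**Definition.** A *learner with exact statistics* first trains. It may ask for $P(h)$ for any $h$, and may start runs from the stationary distribution and choose their actions. It is then tested. It receives a fresh random run of a length it chooses, together with the next action, and must predict the next observation without further queries.

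The running time includes reading the test run. Since $\sigma\in trans(h)$ iff $P(h\sigma)>0$, such a learner also has the transition oracle.

Recall that a branching program is an acyclic graph whose internal nodes each test one input bit and whose sinks give the output. We use the following assumption.

**Assumption.** For each $n$ there is a distribution over functions $F:\{0,1\}^{2n}\to\{0,1\}$, each having a branching program with at most $w=n^{O(1)}$ nodes, such that every probabilistic polynomial-time algorithm with oracle access distinguishes $F$ from a uniformly random function with advantage $n^{-\omega(1)}$.

Naor and Reingold (2004) construct pseudorandom functions in $\mathrm{TC}^0\subseteq\mathrm{NC}^1$ from the decisional Diffie–Hellman assumption. Functions in $\mathrm{NC}^1$ have polynomial-size branching programs (Barrington, 1989). So decisional Diffie–Hellman implies the Assumption.

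Put $L=wn$, $B=wL$ and $r=\lceil\log_2 n\rceil$, with $n$ large. The environment $E_F$ has the script

$$\underbrace{\#_1\,Y_0\,\tau\,(I\,\tau)^n}_{\text{input}}\;\;\underbrace{\#_2\,(X\,\tau^{2w})^L}_{\text{echo}}\;\;\underbrace{\#_3\,(Y^r\,\tau)^B}_{\text{output}},$$

whose length $K$ is polynomial in $n$. The control state is the position together with a string $x\in\{0,1\}^n$. The data positions behave as follows.

- The $I$ positions are $I_1,\ldots,I_n$. Action $a$ at $I_i$ sets $x_i=a$ and shows $a$.
- The $X$ positions are numbered $X_1,\ldots,X_L$ from the right. Position $X_l$ shows $x_{i(l)}$, where $i(l)\equiv l\pmod n$.
- The $Y$ positions are cells $Y_0,Y_1,\ldots,Y_{rB}$. The offset of $Y_0$ is 0. For $j\ge1$ the offset of $Y_j$ is $F(x,j)$, with $j$ written in $n$ bits.

One trip around the script can set every stored bit, so any state is reachable from any other within $2K$ steps.

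The echo lets a tree evaluate $F$, and the long output phase makes nearly every step depend on $F$. The cells mask the values of $F$ in histories that do not reveal $x$, which keeps exact statistics from giving anything away.

**Lemma 5.** *If $F$ has a branching program with at most $w$ nodes, then $m(E_F)=n^{O(1)}$.*

*Proof.* Every internal node has self-loops on idle steps, so we disregard those steps. We use three components, each a looping tree with exits. They are composed by attaching a separate copy of the next component at each exit.

*Locate.* Branch on each data step until a gate step is read. There are at most $r$ such data steps, with four possibilities each. Unless the gate was a marker, count ticks along a path, with self-loops on data steps, until a marker is read. The marker, the tick count and the number of initial data steps determine the current position. The size is $O(4^rK)$.

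*Fetch.* This finds the bit last shown at a given $I$ or $Y$ position. If the marker following that position's phase has not just been read, use one node with self-loops to skip to it. Count ticks along a path, with self-loops on data steps, up to the tick following the wanted position. Then branch on at most $r$ data steps. The size is $O(K+4^r)$.

*Evaluate.* This computes $F(x,j)$ for a given $j$, starting just after $\#_3^+$ has been read. Number the nodes of a branching program for $F(\cdot,j)$ within $\{0,\ldots,w-1\}$, with start node 0. Let $\phi_{i,b}(z)$ be the successor of node $z$ on value $b$ if $z$ tests $x_i$, and let it be $z$ otherwise. Define

$$z_0=0,\qquad z_l=\phi_{i(l),\,x_{i(l)}}(z_{l-1}).$$

Until a sink is reached, every $n$ consecutive updates traverse at least one edge. So $z_L$ is the sink that gives $F(x,j)$.

Take a path $c_0,\ldots,c_{(L+2)w-1}$ with edges labeled $\tau^+$. For $1\le l\le L$ and $0\le z<w$, a data step showing $b$ loops from $c_{(l+1)w+z}$ to its ancestor $c_{lw+\phi_{i(l),b}(z)}$.

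If the sort is at $c_{(l-1)w+z_{l-1}}$, the next $2w$ ticks take it to $c_{(l+1)w+z_{l-1}}$, and the step at $X_l$ takes it to $c_{lw+z_l}$. By induction it reads $\#_2^+$ at $c_{Lw+z_L}$. It exits there, knowing $F(x,j)$. The size is $O(K)$.

The full tree begins with Locate, which suffices to predict at gates and $I$ positions. At $X_l$ it fetches $I_{i(l)}$, and at $Y_0$ it fetches $Y_0$. At $Y_j$ with $j\ge1$, it evaluates $F(x,j)$, fetches the previous value $y$ of $Y_j$, and predicts $a\mapsto y\oplus a\oplus F(x,j)$. At most three components are composed and $4^r=O(n^2)$, so the size is polynomial.

It remains to check that resolving histories are long enough. By Lemma 3, they contain the latest step at every cell. Since $Y_0$ and $Y_1$ lie in different phases, they contain a marker, so Locate finishes. At an $X$ position they reach back to $Y_{rB}$, and so include the current input phase. At a cell, the tree reads no further than the previous step at that cell. Hence the tree is perfect. □

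In the stationary distribution of $E_F$, each gate has twice the probability of each data position, and all stored bits are uniform and independent of each other and of the position. Indeed, these weights balance the flow around the script, and each step replaces at most one stored bit by a fresh uniform bit. The probability of being at one of $Y_1,\ldots,Y_{rB}$ is therefore

$$\mu=\frac{rB}{rB+2B+(4w+1)L+3n+9}=1-O(1/r).$$

**Lemma 6.** *For every function $F$, the probability $P(h)$ in $E_F$ can be computed in time polynomial in $n$ and $|h|$, given oracle access to $F$.*

*Proof.* Condition on the start position, which has $K$ possible values. The actions of $h$ then determine the position of every step. Call a step *fresh* if it is the first step in $h$ at some cell, or if it is an $X$ step showing a coordinate of $x$ not shown earlier in $h$.

The fresh $X$ steps show distinct bits of the initial $x$. Each fresh cell step shows that cell's initial bit, added to a function of the actions and the initial $x$. So, given the actions, the fresh observations are independent fair bits.

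Every other observation is determined by the current action and the earlier part of $h$. This is immediate at gates, at $I$ and $X$ positions, and at $Y_0$. At $Y_j$ with $j\ge1$, a whole input phase lies between the step and the previous step at $Y_j$. So $x$ can be read from $h$, and one query gives $F(x,j)$.

We check these determined observations in order. If one disagrees with $h$, the conditional probability is 0. Otherwise it is $2^{-|h|-d}$, where $d$ is the number of fresh steps. The weighted sum over start positions is $P(h)$. □

**Theorem 3.** *Under the Assumption, there is a polynomial $m=m(n)$ with the following property. Each $E_F$ has two actions, six observations, diameter at most $m$, and a perfect looping PST with at most $m$ nodes. Yet for all large $n$, every polynomial-time learner with exact statistics errs with probability at least*

$$\frac12-O\!\left(\frac1{\log m}\right),$$

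*over the choice of $F$, the training and the test.*

*Proof.* The size and diameter bounds were proved above. Given a learner, we build an algorithm with oracle access to $F$. It answers probability queries by Lemma 6, simulates the training runs and the test directly, and reports whether the learner errs. It takes polynomial time, sampling start positions with exponentially small error. By the Assumption, the error probability changes by only $n^{-\omega(1)}$ if $F$ is replaced by a uniformly random function.

So let $F$ be uniformly random. The simulation of training queries $F(x,\cdot)$ for polynomially many strings $x$. Now consider the test run, including the step to be predicted, and condition on its sequence of positions. This sequence depends only on the start position and the actions at gates.

In each pass through the output phase, $x$ consists of initial bits or actions at $I$ positions, and different passes use disjoint sets of these. The strings are therefore uniform and independent of each other and of the training. Except with probability $n^{O(1)}2^{-n}$, they are distinct and none was queried in training.

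Suppose this holds and the step to be predicted is at $Y_j$ with $j\ge1$. Then its offset $F(x,j)$ has not been used before. Given the training, the test's start state and actions, and all other values of $F$, the offset is a fair bit. So is the observation, and the learner errs with probability at least $1/2$.

By stationarity, the step is at such a cell with probability $\mu$. The error is thus at least $\mu/2-n^{-\omega(1)}$, and $r=\Theta(\log m)$. □

Always predicting 0 has error at most $1-\mu/2$, so the constant $1/2$ is exact for these environments.

The obstacle is purely computational. A learner with unlimited time can follow a plurality vote of all pairs $(T,f)$ from Lemma 2, dropping those that err. This is the halving algorithm (Littlestone, 1988), and it makes $O(m\log m)$ mistakes on any run.

## 5. Analysis of Related Approaches

### 5.1. Suffix Trees and Automaton Inference

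Without loops, exact inference is easy. If a perfect loop-free tree has $m$ nodes, every history with a nondeterministic transition set is one of its internal nodes. Expanding just those histories finds a perfect tree with $O(m)$ oracle calls. Theorem 2 shows that allowing loops raises the cost from polynomial to $2^{\Theta(m\log m)}$. Spelling out a password along a branch, as in Moore's lock, would give only $2^{\Omega(m)}$.

Automata can be learned from experiments and counterexamples in time polynomial in their number of states and the counterexample length, with or without resets (Angluin, 1987; Rivest & Schapire, 1993). Hidden Markov models with binary observations can be learned from samples and exact conditional probabilities in time polynomial in their rank, the horizon and the inverse accuracy (Kakade et al., 2023). Theorem 3 shows that, under the Assumption, there is no analogue of the latter result for tree size.

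The tree is itself a small automaton, but Angluin's method would need its output on arbitrary strings. In $E_F$ the environment writes the echo, so the learner can never make two copies of $x$ disagree.

### 5.2. Earlier Hardness Results

The reduction behind Theorem 3 builds on known ideas. Repeating an input so that an automaton can evaluate a branching program is due to Pitt and Warmuth (1990). Kearns and Valiant (1994) used it to prove automata hard to learn from examples, and Daniely and Vardi (2021) obtained hardness under the uniform distribution. Conditional hardness for passive data from hidden Markov models appears in Mossel and Roch (2005), Sharan et al. (2018) and Han et al. (2024). These models have few states, so the query algorithms above apply to them.

The use of pseudorandomness against learners with queries goes back to Goldreich et al. (1986) and Kharitonov (1993). Angluin and Kharitonov (1995) proved hardness with queries for nondeterministic and two-way automata.

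Our construction adds three things. The predictor is a tree with loops, and is correct on every resolving history. The learner receives exact statistics, which sum over exponentially many hidden states. And all but a vanishing fraction of the observations are unpredictable.

## 6. Discussion and Future Work

Measured against the smallest perfect tree, LLT can be improved by one exponential and no further. Under the Assumption, no choice of exploration strategy, looping rule or model class gives a polynomial-time learner with a useful accuracy guarantee. This includes polynomial-time uses of the accuracy-based looping rule in Holmes and Isbell's experiments.

Our small trees use loops that preserve predictions but need not be excisable. Theorem 3 therefore does not exclude a learner that is polynomial in the size of LLT's own tree. We also leave open whether Theorem 3 holds with two observations, and whether its $O(1/\log m)$ term can be made negligible.
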